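# Sum-of-norms clustering needs a weight of order $|x-y|^{-d-1/3}$ to separate nearby balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unweighted sum-of-norms clustering is known to fail on data drawn from two nearby unit balls. We ask whether a weight function, chosen once and for all, can repair this. In every dimension $d\ge2$, we show that if the weight is $o(|x-y|^{-d-1/3})$ at short distances, then there are three disjoint unit balls on which the method fails for every value of its tuning parameter. This covers exponential weights, Gaussian weights, and all of the scale-invariant weights proposed by Dunlap and Mourrat. The exponent is optimal in every dimension: a truncation of $|x-y|^{-d-1/3}$ exactly recovers every finite family of disjoint closed unit balls, however small the gaps. In high dimension no truncation is needed, so the weight $|x-y|^{-\alpha}$ recovers all such families if and only if $\alpha\ge d+\frac13$.

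## 1 Introduction

### 1.1 Weighted sum-of-norms clustering

Sum-of-norms (SON) clustering (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011) assigns a representative to each datapoint by solving a convex problem, and groups the datapoints whose representatives coincide. We call a *weight* any continuous nonincreasing function $w\colon(0,\infty)\to[0,\infty)$ that is not identically zero, and we write $k(z):=w(|z|)$. For a finitely supported measure $\mu$ on $\mathbf R^d$ and $\lambda\ge0$, let $u_{\mu,\lambda}\colon\operatorname{supp}\mu\to\mathbf R^d$ be the unique minimizer of

$$J_{\mu,\lambda}(u):=\int|u(x)-x|^2\,d\mu(x)+\lambda\iint_{x\ne y}k(x-y)\,|u(x)-u(y)|\,d\mu(x)\,d\mu(y).$$

The *clusters* are the level sets of $u_{\mu,\lambda}$. We assume throughout that $d\ge2$.

Dunlap and Mourrat (2024) proved that for $w\equiv1$ the method does not separate two nearby unit balls. In Section 1.4 of their paper they proposed the scale-invariant weights $w(t)=t^{-\alpha}$ with $\alpha\in(0,d)$, and left the choice of $\alpha$ open.

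The recovery guarantees that we know of for arbitrarily close balls adapt the weight to the instance. Dunlap and Mourrat (2022) obtain mean-square recovery with exponential weights whose range is small compared with the gaps, and Xu et al. (2018) tune the weights in a total variation version of the method. Jiang et al. (2023) instead re-embed the data before clustering. Sun et al. (2021), extending Panahi et al. (2017), give a sufficient condition for recovery with general weights. It requires each weight inside a cluster to dominate the variation of the attraction from other clusters, so it fails for power laws with $\alpha\ge d$ when the gaps are small.

Our goal is to determine how far the negative result of Dunlap and Mourrat (2024) extends among fixed weights.

### 1.2 The stochastic ball model

We write $B(p)$ for the open unit ball centered at $p$, $B:=B(0)$, $|A|$ for the volume of a Borel set $A$, and $\kappa_d$ for the area of the unit sphere of $\mathbf R^d$. A *packing* is a finite family of balls $B_i=B(p_i)$ with disjoint closures. Given a packing with union $\Omega$, let $X_1,X_2,\ldots$ be independent and uniform on $\Omega$, and set

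$$\mu_N:=\frac{|\Omega|}N\sum_{n=1}^N\delta_{X_n}.$$

The factor $|\Omega|$ only rescales $\lambda$. It makes $\mu_N$ converge to Lebesgue measure on $\Omega$. An event holds *with high probability* if its probability tends to one as $N\to\infty$.

**Definition 1.1.** The weight $w$ *separates* a packing if there is a $\lambda$ such that, with high probability, the level sets of $u_{\mu_N,\lambda}$ are the sets $\{X_1,\ldots,X_N\}\cap B_i$.

Our first result is the lower bound.

**Theorem 1.2.** *Suppose that $w(t)=o(t^{-d-1/3})$ as $t\downarrow0$. There exist $q\in\mathbf R^d$ and $r_0>1$ such that, for every $r\in(1,r_0)$, the balls*

$$B_1=B(-r\mathrm e_1),\qquad B_2=B(r\mathrm e_1),\qquad B_3=B(q)$$

*form a packing that $w$ does not separate. In fact, there is a $\xi>0$ such that with high probability, for all $\lambda\ge0$ and all distinct $u_1,u_2,u_3\in\mathbf R^d$,*

$$\sum_{i=1}^3\#\{n\le N: X_n\in B_i,\ u_{\mu_N,\lambda}(X_n)\ne u_i\}\ge\xi N.$$

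Thus a positive fraction of the data is misclustered, even if $\lambda$ is chosen after seeing the sample. The theorem applies to every bounded weight and to every exponent $\alpha\in(0,d)$. Our second result shows that its hypothesis cannot be weakened to $O(t^{-d-1/3})$ in any dimension.

**Theorem 1.3.** *There is an absolute constant $d_0$ such that the following holds for every $\alpha\ge d+\frac13$.*

1. *If $d\ge d_0$, or if $\alpha\ge d+1$, then $w(t)=t^{-\alpha}$ separates every packing.*
2. *For every $d\ge2$ and every sufficiently small $\omega>0$, depending only on $d$ and $\alpha$, the weight $w(t)=t^{-\alpha}(1-t/\omega)_+$ separates every packing.*

*When $\alpha<d+1$, a single value of $\lambda$ works for all packings. In part 1 we can then take $\lambda=d^6/\kappa_d$.*

**Corollary 1.4.** *Let $d\ge d_0$ and $\alpha\ge0$. The weight $t^{-\alpha}$ separates every packing if and only if $\alpha\ge d+\frac13$.*

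We have not tried to optimize $d_0$, and we do not know whether the truncation can be removed when $d<d_0$ and $\alpha\in[d+\frac13,d+1)$. The number of datapoints needed in Theorem 1.3 may depend on the packing.

### 1.3 The structure of clusters near a contact point

The exponent $d+\frac13$ comes from a geometric problem about two tangent balls. We write $x=(x_1,x')\in\mathbf R\times\mathbf R^{d-1}$ and set

$$B_\pm:=B(\pm\mathrm e_1),\qquad V(h):=\{x\in B_+:x_1<h\},\qquad I(A,A'):=\int_A\int_{A'}k(x-y)\,dy\,dx.$$

Note that $x\in B_+$ if and only if $|x|^2<2x_1$. For $A\subseteq B_+$, the quantity

$$D(A):=I(A,B_+\setminus A)-I(A,B_-)$$

measures how much more strongly $A$ is tied to its own ball than to the other one. We define

$$\Theta(w):=\lim_{h\downarrow0}\ \inf\left\{\frac{D(A)}{|A|}:A\subseteq V(h),\ |A|>0\right\}.$$

One can think of $\Theta(w)$ as the force per unit volume that an interface at the contact point can withstand.

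**Theorem 1.5.** *Assume that $w(t)=O(t^{-d-s})$ as $t\downarrow0$ for some $s<1$, so that $I(B_+,B_-)<\infty$.*

1. *If $w(t)=o(t^{-d-1/3})$, then $\Theta(w)=0$.*
2. *If $\liminf_{t\downarrow0}t^{d+1/3}w(t)>0$, then $\Theta(w)>0$.*

Here is a heuristic explanation. Take $w(t)=t^{-d-s}$, and let $A$ be a bump of width $\ell$ and height $h$, with $\ell^2\ll h\ll\ell$. Per unit volume, bending the interface costs $h\ell^{-1-s}$. Moving it out of the empty layer of thickness $\ell^2$ between the balls costs $\ell^{2-2s}/h$. The smallest total is of order $\ell^{(1-3s)/2}$, which tends to zero with $\ell$ exactly when $s<\frac13$.

When $\Theta(w)=0$, two nearly tangent balls can be distinct clusters only if all forces nearly balance at the contact point. For an isolated pair, symmetry makes this possible. The third ball in Theorem 1.2 breaks the symmetry.

For power laws, $I$ is the interaction that defines the fractional perimeter (Caffarelli et al., 2010; see Maggi and Valdinoci, 2017, for sets in a container). If the balls are replaced by complementary half-spaces, the inequality $D\ge0$ is the $L^1$ fractional Hardy inequality of Frank and Seiringer (2010). Theorem 1.5 determines when the curvature of the balls adds a remainder proportional to volume.

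### 1.4 Recovery of the clusters

We pass from inequalities between sets to exact recovery by the following criterion. For $x\in B_i$, let $W(x):=\int_{\Omega\setminus B_i}k(x-y)\,dy$.

**Proposition 1.6.** *Assume that $\int_Bk=\infty$. Let $\beta,\eta>0$ be such that every ball $B_i$ of the packing satisfies*

$$\int_{B_i}W\le\beta|B| \tag{1.1}$$

*and*

$$I(A,B_i\setminus A)\ge\int_A(W+\eta)\quad\text{for all }A\subseteq B_i\text{ with }|A|\le|B|/2. \tag{1.2}$$

*If $5/\eta<\lambda\le1/\beta$, then $w$ separates the packing, with parameter $\lambda$.*

Theorem 1.5 is proved in Sections 2 and 3. We prove Theorem 1.2 and Proposition 1.6 in Section 4, and Theorem 1.3 in Section 5.

## 2 Examples of weakly attached sets

We begin with an identity. It comes from the calibration of a half-space by its translates, as in Cabré (2020) and Pagliari (2020).

**Lemma 2.1.** *Let $\gamma\colon\mathbf R^{d-1}\to[0,\infty]$ be Borel, $\Gamma:=\{x_1>\gamma(x')\}$ and $\overline\Gamma:=\{-x_1>\gamma(x')\}$. For every bounded $A\subseteq\Gamma$,*

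$$I(A,\Gamma\setminus A)=I(A,\overline\Gamma)+2Q(A)+\int_AG,$$

*where*

$$Q(A):=\int_A\int_{\Gamma\setminus A}\mathbf 1_{\{y_1<x_1\}}k(x-y)\,dy\,dx,\qquad G(x):=\int_{\{\gamma<\infty\}}\int_{|\gamma(y')-x_1|}^{\gamma(y')+x_1}k(t,y'-x')\,dt\,dy'.$$

*Proof.* By monotone convergence we may assume that $k$ is integrable. By antisymmetry,

$$\int_A\int_\Gamma\operatorname{sgn}(y_1-x_1)\,k(x-y)\,dy\,dx=I(A,\Gamma\setminus A)-2Q(A).$$

Fix $x$ and $y'$. Since $k$ is even in its first coordinate, the integral over $y_1$ on the left equals $\int_{|\gamma(y')-x_1|}^\infty k(t,y'-x')\,dt$. The corresponding integral in $I(A,\overline\Gamma)$ starts at $\gamma(y')+x_1$ instead. ∎

Next we observe that only the singularity of $w$ matters near the contact point. For $t_0>0$, write

$$w=\min(w,w(t_0))+(w-w(t_0))_+. \tag{2.1}$$

The functional $D$ is linear in $w$. For a bounded weight we have

$$D(A)=\int_A\left(\int_{B_+}k(x-y)\,dy-\int_{B_-}k(x-y)\,dy\right)dx-I(A,A).$$

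The expression in parentheses is continuous and vanishes at $x=0$, and $I(A,A)=O(|A|^2)$. Hence the first term of (2.1) contributes $o(|A|)$ to $D(A)$, uniformly over $A\subseteq V(h)$ as $h\downarrow0$.

**Proposition 2.2 (Flat cones).** *Suppose that $w(t)=o(t^{-d-1/3})$. For $\ell\in(0,1)$, let*

$$\phi(x'):=\ell^{4/3}(1-|x'|/\ell)_+,\qquad A_\ell:=\{x\in B_+:x_1<\phi(x')\}.$$

*Then $\limsup_{\ell\downarrow0}D(A_\ell)/|A_\ell|\le0$.*

*Proof.* Constants in this proof depend only on $d$. Fix $\varepsilon>0$. By (2.1), we may assume that $w(t)\le\varepsilon t^{-d-1/3}$ for all $t$.

Let $H:=\{x_1>0\}$, $S:=\{0<x_1<\phi(x')\}$ and $A:=A_\ell$. We have $|S|=c\ell^{d+1/3}$ and $S\setminus A\subseteq\{|x'|<\ell,\ 0<x_1\le\ell^2\}$, so $|A|\ge|S|/2$ for small $\ell$. Since $B_+\setminus A\subseteq H\setminus S$,

$$D(A)\le\big[I(S,H\setminus S)-I(S,H^{\mathrm c})\big]+I(S\setminus A,H^{\mathrm c})+I(S,H^{\mathrm c}\setminus B_-).$$

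By Lemma 2.1 with $\gamma=0$, the bracket equals $2Q(S)$. The pairs counted by $Q(S)$ satisfy $\phi(y')\le y_1<x_1<\phi(x')$. Thus, by scaling,

$$2Q(S)\le\varepsilon\iint\frac{|\phi(x')-\phi(y')|^2}{|x'-y'|^{d+1/3}}\,dx'\,dy'=C\varepsilon\ell^{d+1/3}.$$

The integral is finite because $\phi$ is Lipschitz and compactly supported.

The second term is at most $C\varepsilon\int_{S\setminus A}x_1^{-1/3}\,dx\le C\varepsilon\ell^{d+1/3}$.

For the third term, every $y\in H^{\mathrm c}\setminus B_-$ satisfies $|y_1|\le|y|^2/2$. The points with $|y|\le4\ell$ therefore contribute at most $C\varepsilon\ell^{d+1/3}$, by the same computation. For $|y|>4\ell$ and $x\in S$ we have $|x-y|\ge|y|/2$, so these points contribute at most

$$C\varepsilon|S|\int_{\{|y_1|\le|y|^2/2\}}|y|^{-d-1/3}\,dy\le C\varepsilon|S|.$$

Altogether $D(A)\le C\varepsilon|A|$, and $\varepsilon$ was arbitrary. ∎

## 3 The contact inequality

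From now on we use Lemma 2.1 with $\gamma(x')=1-\sqrt{1-|x'|^2}$ for $|x'|<1$, and $\gamma=\infty$ elsewhere. Then $B_+\subseteq\Gamma$, $B_-\subseteq\overline\Gamma$ and $\Gamma\setminus B_+\subseteq\{y_1\ge1,\ |y'|<1\}$. Setting $R(A):=2Q(A)+\int_AG$, we obtain

$$D(A)\ge R(A)-I(A,\Gamma\setminus B_+)\qquad\text{for }A\subseteq B_+. \tag{3.1}$$

In the next three lemmas we fix $A\subseteq B_+$ and assume that, for some $s\in[\frac13,1)$ and $\delta\in(0,\frac1{4d}]$,

$$w(t)\ge\tfrac12t^{-d-s}\quad\text{for }t\le2\delta. \tag{3.2}$$

Let $h_*:=1/(32d^2)$. For $z$ with $z_1>0$, define

$$\mathcal X(z):=\{x\in A\cap V(h_*):x_1>z_1,\ x-z\notin A\}.$$

In words, a step by $-z$ from a point of $\mathcal X(z)$ leaves $A$ but does not cross the tangent plane.

**Lemma 3.1.** *We have $\displaystyle\int_{\{z_1>0,\ |z|\le\delta\}}|\mathcal X(z)|\,|z|^{-d-s}\,dz\le8R(A)$.*

*Proof.* Let $x\in\mathcal X(z)$ and $y=x-z$. The pairs with $y\in\Gamma$ contribute at most $2Q(A)$.

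For the other pairs, fix $x$ and $y'$. Then $z_1$ lies between $(x_1-\gamma(y'))_+$ and $x_1$. With $\Delta:=(\gamma(y')-x_1)_+$, the number $z_1+\Delta$ therefore lies between $|\gamma(y')-x_1|$ and $\gamma(y')+x_1$. Both $|x'|$ and $|y'|$ are at most $1/(2d)$, and $\gamma$ is $(1/d)$-Lipschitz in this region. Since $x_1>\gamma(x')$, we get $\Delta\le|z'|/d$, and so

$$k(z_1+\Delta,z')\ge\tfrac12(1+1/d)^{-d-1}|z|^{-d-s}\ge\tfrac18|z|^{-d-s}.$$

These pairs thus contribute at most $8\int_AG$. ∎

**Lemma 3.2.** *Let $z_1>0$. For $x\in A$, let $\hat x$ be the last point of the sequence $x,x-z,x-2z,\ldots$ with positive first coordinate. Suppose that every point of $F\subseteq A\cap V(h_*)$ satisfies $x_1\le Lz_1$ and $|\hat x'|^2\ge2z_1$. Then $|F|\le L|\mathcal X(z)|$.*

*Proof.* Let $x\in F$. Since $\hat x_1\le z_1$, we have $\hat x\notin B_+$. The sequence therefore visits $\mathcal X(z)$ before reaching $\hat x$. Hence $F$ is covered by the sets $\mathcal X(z)+nz$ for integers $0\le n\le L-1$. ∎

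**Lemma 3.3.** *If $\tau\le\min(h_*,d^{-4})$ and $10\tau^{3/4}\le\delta$, then*

$$R(A)\ge c\,d^{-4/3}\kappa_{d-1}|A\cap V(\tau)|,$$

*where $c>0$ is an absolute constant.*

*Proof.* Split $A\cap V(\tau)$ into the part $A'$ where $|x'|\ge4x_1^{3/4}$ and the remainder $A''$. We will use that $|z|^{-d-s}\ge|z|^{-d-1/3}\ge\frac14|z'|^{-d-1/3}$ whenever $|z|\le1$ and $0<z_1\le|z'|/d$.

*Step 1.* We estimate $|A'|$. Let $Z:=\{z:0<dz_1\le|z'|\le2dz_1\}$. For $z\in Z$, set

$$F_z:=\{x\in A':x_1^{3/2}<z_1<2x_1^{3/2}\}.$$

If $x\in F_z$, then $|z|\le6d\tau^{3/2}\le\delta$ and

$$|\hat x'|\ge|x'|-2dx_1\ge2x_1^{3/4}\ge\sqrt{2z_1}.$$

Lemma 3.2 with $L=z_1^{-1/3}$ gives $|\mathcal X(z)|\ge z_1^{1/3}|F_z|$. For every $t>0$,

$$\int_{Z\cap\{t<z_1<2t\}}z_1^{1/3}|z'|^{-d-1/3}\,dz=\kappa_{d-1}\int_t^{2t}a^{1/3}\int_{ad}^{2ad}r^{-7/3}\,dr\,da=c\,d^{-4/3}\kappa_{d-1}.$$

This does not depend on $t$, which is where the exponent $\frac13$ enters. By Lemma 3.1 and Fubini's theorem, $R(A)\ge cd^{-4/3}\kappa_{d-1}|A'|$.

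*Step 2.* We estimate $|A''|$. Consider the pairs $(x,z)$ with

$$x\in A'',\qquad0<z_1<x_1/2,\qquad8x_1^{3/4}\le|z'|\le9x_1^{3/4}.$$

They satisfy $|z|\le\delta$ and $z_1\le|z'|/d$. Their total mass for the measure $|z|^{-d-1/3}\,dx\,dz$ is at least $c\kappa_{d-1}|A''|$.

The point $y=x-z$ satisfies $|y'|\ge4y_1^{3/4}$, so either $x\in\mathcal X(z)$ or $y\in A'$. Pairs of the first kind have mass at most $8R(A)$. For a given $y$, we must have $z_1<y_1$ and $|z'|\ge8y_1^{3/4}$, and the integral of $|z'|^{-d-1/3}$ over such $z$ is at most $\kappa_{d-1}$. Hence

$$c\kappa_{d-1}|A''|\le8R(A)+\kappa_{d-1}|A'|.$$

Together with Step 1, this proves the lemma. ∎

*Proof of Theorem 1.5.* By (2.1), we may assume that $w$ vanishes on $[\frac12,\infty)$. Then (3.1) gives $D(A)\ge R(A)\ge0$ for $A\subseteq V(\frac12)$. Part 1 now follows from Proposition 2.2. For part 2, a multiple of $w$ satisfies (3.2) with $s=\frac13$ and small $\delta$, and Lemma 3.3 applies. ∎

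For Theorem 1.3 we need a version of this bound on a cap of fixed size. When $w(t)=t^{-d-s}$ with $s\in[\frac13,1)$, we write $\varepsilon_d$ for any nonnegative quantity bounded by $C\mathrm e^{-cd}\kappa_d$, with absolute constants $C,c>0$. The proportion of the unit sphere with first coordinate at least $c_0$ is at most $\mathrm e^{-c_0^2d/2}$. So for each absolute constant $c_0>0$,

$$\int_{\{|z|\ge c_0,\ z_1\ge c_0|z|\}}k(z)\,dz\le\varepsilon_d. \tag{3.3}$$

**Proposition 3.4.** *Let $s\in[\frac13,1)$.*

1. *If $w(t)=t^{-d-s}$ and $d$ exceeds an absolute constant, then $D(A)\ge cd^{-5}\kappa_d|A|$ for all $A\subseteq V(1/100)$, with $c>0$ absolute.*
2. *If $w(t)=t^{-d-s}(1-t/\omega)_+$ and $\omega$ is small in terms of $d$ and $s$, then $D(A)\ge c\,\omega^{1-s}|A|$ for all $A\subseteq V(h_*)$, with $c=c(d,s)>0$.*

*Proof.* For part 1, (3.3) gives $I(A,\Gamma\setminus B_+)\le\varepsilon_d|A|$. Also $\kappa_{d-1}\ge\kappa_d$ for large $d$, and Lemma 3.3 applies with $\delta=1/(4d)$ and $\tau=d^{-4}$. By (3.1), it is then enough to show that

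$$G(x)\ge cd^{-5}\kappa_{d-1}\qquad\text{for }x\in V(1/100)\text{ with }x_1\ge d^{-4}.$$

Let $\theta\in\mathbf R^{d-1}$ be a unit vector with $\theta\cdot x'\le0$. There is a unique $r_\theta\in(0,0.3)$ with $\gamma(x'+r_\theta\theta)=x_1$. Let $y'=x'+r\theta$ with $r_\theta<r<r_\theta+1/d$. In this range $\gamma$ is a $1$-Lipschitz function of $|y'|^2$, so

$$0\le\gamma(y')-x_1\le(r-r_\theta)(2\theta\cdot x'+r+r_\theta)\le2r/d.$$

The interval of integration in the definition of $G$ has length $2x_1\ge rd^{-4}$. On its initial segment of length $rd^{-4}$, we have $t\le3r/d$ and thus $k(t,r\theta)\ge cr^{-d-s}$. In polar coordinates, each such $\theta$ therefore contributes at least

$$cd^{-4}\int_{r_\theta}^{r_\theta+1/d}r^{-1-s}\,dr\ge cd^{-5}.$$

Half of all directions are admissible, which proves part 1.

For part 2, constants may depend on $d$ and $s$. By (3.1), $D(A)\ge R(A)$. Lemma 3.3 with $\delta=\omega/4$ and $\tau=\omega^{3/2}$ gives $|A\cap V(\tau)|\le CR(A)$.

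For $h=2^n\tau\le1$ with $n\ge0$, let $A^h:=A\cap\{h\le x_1<2h\}$. Take $z\in Z$ with $z_1\le\min(h^2/8,\delta/(3d))$. If $x\in A^h$ and $x'\cdot z'\le0$, then

$$|\hat x'|\ge x_1-z_1\ge h/2\ge\sqrt{2z_1}.$$

Lemma 3.2 gives $z_1|\{x\in A^h:x'\cdot z'\le0\}|\le2h|\mathcal X(z)|$. Integrating against $|z|^{-d-s}\,dz$ and using Lemma 3.1, we find

$$|A^h|\le Ch\min(h^2,\omega)^{s-1}R(A)\le Ch^{1/9}\omega^{s-1}R(A).$$

The last step uses $h^{2s-1}=h^{(4s-1)/3}(h^{2/3})^{s-1}$ and $h^{2/3}\ge\omega$. Summing over $n$ completes the proof. ∎

## 4 KKT conditions and their limits

Write $\operatorname{sgn}(a):=a/|a|$ for $a\ne0$. Let $\psi(a,b):=\operatorname{sgn}(a)\cdot b$ if $a\ne0$, and $\psi(0,b):=|b|$. By convexity, $u$ minimizes $J_{\mu,\lambda}$ if and only if all directional derivatives at $u$ are nonnegative. This means that for every $v$,

$$\int v(x)\cdot(x-u(x))\,d\mu\le\frac\lambda2\iint_{x\ne y}k(x-y)\,\psi\big(u(x)-u(y),v(x)-v(y)\big)\,d\mu\,d\mu. \tag{4.1}$$

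For a function $v$ on a ball $B_i$, set

$$E_\mu(v):=\frac12\iint_{B_i\times B_i,\ x\ne y}k(x-y)\,|v(x)-v(y)|\,d\mu\,d\mu.$$

We write $E$ when $\mu$ is Lebesgue measure. For real-valued $f$ we have the coarea formula $E_\mu(f)=\int E_\mu(\mathbf 1_{\{f>t\}})\,dt$.

Suppose that $u=u_i$ on $B_i$, with the $u_i$ distinct, and let $\sigma_{ij}:=\operatorname{sgn}(u_i-u_j)$. Then (4.1) is equivalent to the requirement that, for all $i$ and all $v\colon B_i\to\mathbf R^d$,

$$\int_{B_i}v(x)\cdot\Big(x-u_i-\lambda\sum_{j\ne i}\sigma_{ij}\int_{B_j}k(x-y)\,d\mu(y)\Big)d\mu(x)\le\lambda E_\mu(v). \tag{4.2}$$

### 4.1 Proof of Theorem 1.2

Define

$$a(t):=\frac{I(B,B(t\mathrm e_1))}{|B|}\quad(t\ge2),\qquad b(t):=\int_Bk(t\mathrm e_1-y)\,dy\quad(t>1).$$

The function $a$ is finite, continuous and nonincreasing, and $a(2)>0$.

*Step 1.* We choose the third ball. If $w$ is constant, take $q=4\mathrm e_1$. Otherwise, we claim that there is a $q$ with $|q|>3$, $q_1>0$ and

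$$a(|q-\mathrm e_1|)+a(|q+\mathrm e_1|)\ne2b(|q|). \tag{4.3}$$

Suppose not, and let $f(m):=a(\sqrt m)$. Fix $m=|q|^2+1>10$, and compare $q_1=3$ with $q_1\downarrow0$. This gives

$$f(m-6)-f(m)=f(m)-f(m+6).$$

These increments are $6$-periodic and $f$ is bounded, so they vanish. Thus $a$ is constant. But $a(2)>|B|\inf w=\lim_{t\to\infty}a(t)$ for nonconstant $w$, which proves the claim.

Choose $r_0\in(1,|q|/3)$ with $a(2r_0)>0$. For $r\in[1,r_0]$, the numbers $a_{ij}:=a(|p_i-p_j|)$ satisfy $a_{12}\ge a_{23}\ge a_{13}$ and $a_{12}>0$. We argue by contradiction, assuming that the conclusion of the theorem fails along a sequence $r\downarrow1$.

*Step 2.* We fix such an $r$ and let $N\to\infty$. We use a countable family of test functions $v$, each supported in one ball:

- the functions $\theta\mathbf 1_{B_i}$ for $\theta\in\mathbf Q^d$;
- the function $(x-p_1)\mathbf 1_{B_1}$;
- the functions $\theta\mathbf 1_A$, where $\theta\in\mathbf Q^d$ and $A=\pm(A_{1/n}+(r-1)\mathrm e_1)$, with $n$ large and $A_\ell$ as in Proposition 2.2.

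For each of them, $g(x,y):=k(x-y)|v(x)-v(y)|$ is integrable on $\Omega^2$. By the law of large numbers for $U$-statistics with integrable kernel (Hoeffding, 1961), the $\mu_N$-integrals that form the coefficients of (4.2) converge to the corresponding Lebesgue integrals. So do the integrals of $(g-M)_+$ for $M\in\mathbf N$. We enumerate all these statistics.

The conclusion fails with $\xi=1/m$ for every integer $m$. We can therefore find a sample of some size $N_m\ge m$ with two properties. First, the first $m$ statistics are within $1/m$ of their limits. Second, for some $\lambda_m$ and some distinct $u_1,u_2,u_3$ depending on $m$, the minimizer equals $u_i$ on $B_i$ outside a set $Y_m$ of fewer than $N_m/m$ datapoints.

For large $m$, each $u_i$ is a value of the minimizer. These values lie in the closed convex hull of $\Omega$, since projecting onto it does not increase $J_{\mu_N,\lambda}$. Moreover,

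$$\iint_{Y_m\times\Omega}g\,d\mu_{N_m}d\mu_{N_m}\le\frac{M|\Omega|^2}m+\iint(g-M)_+\,d\mu_{N_m}d\mu_{N_m},$$

which tends to zero as $m\to\infty$ and then $M\to\infty$. Hence (4.1) implies that, for each test function, (4.2) holds for Lebesgue measure up to an error $o(1+\lambda_m)$.

The unit vectors $\sigma_{ij}=-\sigma_{ji}$ satisfy

$$u_i-u_j=|u_i-u_j|\,\sigma_{ij},\qquad\sigma_{12}\cdot(\sigma_{13}-\sigma_{23})\ge0. \tag{4.4}$$

The inequality holds because $\operatorname{sgn}$ is the gradient of a convex function. Constant test functions give, up to the same error,

$$p_i-u_i=\lambda\sum_{j\ne i}a_{ij}\sigma_{ij}. \tag{4.5}$$

Subtract the cases $i=1$ and $i=2$, and take the scalar product with $\sigma_{12}$. Using (4.4), we get, again up to the same error,

$$\lambda(2a_{12}-a_{23}+a_{13})\le2r. \tag{4.6}$$

The factor in parentheses is at least $a(2r_0)$, so $(\lambda_m)$ is bounded. Along a subsequence, we obtain $\lambda$, $u_i$ and $\sigma_{ij}$ satisfying (4.2) and (4.4)–(4.6) exactly, for Lebesgue measure and our test functions. The limiting $u_i$ need not be distinct.

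These limits are bounded uniformly in $r$. Taking a further subsequence as $r\downarrow1$ and using dominated convergence, we obtain the same relations with $r=1$. By continuity they hold for all $\theta\in\mathbf R^d$.

*Step 3.* We examine the contact point. Now $B_1=B_-$ and $B_2=B_+$. Using $v=\sigma_{12}\mathbf 1_{A_\ell}$ in (4.2) for $i=2$ gives

$$\int_{A_\ell}\sigma_{12}\cdot\big(x-u_2-\lambda b(|x-q|)\,\sigma_{23}\big)\,dx\le\lambda D(A_\ell).$$

Divide by $|A_\ell|$ and apply Proposition 2.2. Doing the same for $i=1$ with $v=-\sigma_{12}\mathbf 1_{-A_\ell}$, we find

$$\sigma_{12}\cdot\big(u_1+\lambda b(|q|)\,\sigma_{13}\big)\le0\le\sigma_{12}\cdot\big(u_2+\lambda b(|q|)\,\sigma_{23}\big).$$

By (4.4), the left side minus the right side is at least $|u_1-u_2|$. Therefore

$$u_1=u_2\qquad\text{and}\qquad\sigma_{12}\cdot\big(u_1+\lambda b(|q|)\,\sigma_{13}\big)=0. \tag{4.7}$$

*Step 4.* We reach a contradiction. Suppose first that $w$ is not constant. Summing (4.5) over $i$ gives $2u_1+u_3=q$. If $u_3=u_1$, then by (4.5) and (4.6),

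$$\tfrac23|q|=|q-u_3|\le\lambda(a_{13}+a_{23})\le\lambda(2a_{12}-a_{23}+a_{13})\le2,$$

which contradicts $|q|>3$. So $\sigma_{13}=\sigma_{23}=-\nu$, where $\nu:=\operatorname{sgn}(u_3-u_1)$. The sum and the difference of the first two equations in (4.5) read

$$2u_1=\lambda(a_{13}+a_{23})\,\nu,\qquad-2\mathrm e_1=2\lambda a_{12}\sigma_{12}+\lambda(a_{23}-a_{13})\,\nu.$$

The first identity shows that $q=3u_1+(u_3-u_1)$ is a positive multiple of $\nu$, so $\mathrm e_1\cdot\nu>0$. The second then shows that $\lambda>0$ and $\sigma_{12}\cdot\nu<0$. Now (4.7) reduces to $a_{13}+a_{23}=2b(|q|)$, which contradicts (4.3).

If $w$ is constant, we use the linear test function, as in Dunlap and Mourrat (2024). Here (4.6) reads $\lambda w|B|\le1$. With $v=x-p_1$, (4.2) then gives $2\mathbf E|X|^2\le\mathbf E|X-X'|$ for independent uniform points $X,X'$ of $B$. However, $\mathbf E|X|^2=d/(d+2)\ge\frac12$, so

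$$\mathbf E|X-X'|<(2\mathbf E|X|^2)^{1/2}\le2\mathbf E|X|^2.$$

This is again a contradiction. ∎

### 4.2 Proof of Proposition 1.6

Fix $5/\lambda<\eta''<\eta'<\eta$. Since the closures of the balls are disjoint, $W$ is bounded and uniformly continuous on each $B_i$.

*Step 1.* We show that for some $\varepsilon>0$, (1.2) holds with $\eta'$ in place of $\eta$ and with the bounded kernel $k_\varepsilon(z):=w(|z|+\varepsilon)$ on the left side. Write $E^\varepsilon$ for the corresponding energy. If the claim fails, there are sets $A_n\subseteq B_i$ with $0<|A_n|\le|B|/2$ such that $f_n:=\mathbf 1_{A_n}/|A_n|$ satisfies

$$E^{1/n}(f_n)\le\int f_n(W+\eta')\le C.$$

Let $T_\varepsilon f(x)$ be the average of $f$ over $B_i$ with density proportional to $k_\varepsilon(x-\cdot)$. For $n\ge1/\varepsilon$,

$$\|f_n-T_\varepsilon f_n\|_{L^1}\le2C\Big(\inf_{x\in B_i}\int_{B_i}k_\varepsilon(x-y)\,dy\Big)^{-1}.$$

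The right side tends to zero with $\varepsilon$, because $k$ is radial and $\int_Bk=\infty$. For fixed small $\varepsilon$, the sequence $(T_\varepsilon f_n)$ is bounded and equicontinuous. Hence a subsequence of $(f_n)$ converges in $L^1$ and almost everywhere to some $f\ge0$, with $\int f=1$ and $|\{f>0\}|\le|B|/2$.

Fatou's lemma gives $E(f)\le\int f(W+\eta')$. The coarea formula and (1.2) give $E(f)\ge\int f(W+\eta)$, a contradiction.

*Step 2.* We pass to the sample. By García Trillos and Slepčev (2015), there are maps $T_N\colon B_i\to B_i$ that send the normalized Lebesgue measure to the normalization of $\mu_N|_{B_i}$, with $\|T_N-\mathrm{id}\|_\infty\to0$ in probability. We also have $\mu_N(B_i)\to|B|$.

When $\|T_N-\mathrm{id}\|_\infty\le\varepsilon/2$, we have $k(T_Nx-T_Ny)\ge k_\varepsilon(x-y)$ whenever $T_Nx\ne T_Ny$. Apply Step 1 to $T_N^{-1}(S)$. With high probability, every set $S$ consisting of at most half of the datapoints in $B_i$ then satisfies

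$$E_{\mu_N}(\mathbf 1_S)\ge\int_S(W+\eta'')\,d\mu_N. \tag{4.8}$$

*Step 3.* Following Panahi et al. (2017) and Sun et al. (2021), we minimize $J_{\mu_N,\lambda}$ among functions that are constant on each ball. Call the resulting values $u_i$. The first-order conditions for this problem and (1.1) give $|u_i-p_i|\le\lambda\beta+o(1)\le1+o(1)$. Since $|p_i-p_j|>2$, the $u_i$ are distinct with high probability. The same conditions then say that

$$F(x):=\lambda^{-1}(x-u_i)-\sum_{j\ne i}\sigma_{ij}\int_{B_j}k(x-y)\,d\mu_N(y)$$

has mean zero for $\mu_N|_{B_i}$. We denote means for this measure by a bar. We have $|F|\le W+2/\lambda+o(1)$ uniformly on $B_i$, and so $\overline{|F|}\le3/\lambda+o(1)$.

We claim that for every $v$,

$$\int_{B_i}|v-\bar v|\,|F|\,d\mu_N\le E_{\mu_N}(v). \tag{4.9}$$

For $v=\mathbf 1_S$ as in (4.8), the left side is at most $\int_S(|F|+\overline{|F|})\,d\mu_N$, and (4.9) follows from $\eta''>5/\lambda$. Taking complements covers all indicator functions. The coarea formula extends (4.9) to real-valued $v$. Applying it to $\theta\cdot v$ and averaging over unit vectors $\theta$ extends it to vector-valued $v$.

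Since $\int v\cdot F\,d\mu_N=\int(v-\bar v)\cdot F\,d\mu_N$, this proves (4.2). ∎

## 5 Proof of Theorem 1.3

We verify the hypotheses of Proposition 1.6. If $\alpha\ge d+1$, then letting $s\uparrow1$ in Lemma 6.1 shows that the left side of (1.2) is infinite whenever $|A|>0$ (see also Brezis, 2002). This is unaffected by the truncation. So $\eta$ is arbitrary, and every small $\lambda>0$ works.

We now assume that $\alpha=d+s$ with $s\in[\frac13,1)$. Fix a ball of the packing, translate it to $B$, and write $P(A):=I(A,B\setminus A)$.

The *neighbors* of $B$ are the other balls with $|p_j|<3$. By comparing volumes, there are at most $4^d$ of them. For each neighbor, put $n_j:=p_j/|p_j|$. The identity

$$|p_j-p_l|^2=(|p_j|-|p_l|)^2+|p_j||p_l|\,|n_j-n_l|^2$$

gives $|n_j-n_l|^2\ge\frac13$ for $j\ne l$. We identify $(B,B(2n_j))$ with $(B_+,B_-)$ by an isometry, and mark the transported objects with the index $j$. In particular,

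$$V_j(h)=\{x\in B:1-x\cdot n_j<h\}.$$

This cap lies within distance $\sqrt{2h}$ of $n_j$. So the caps $V_j(1/50)$ are at mutual distance at least $1/10$.

On $B$, the function $W_j(x):=\int_{B(2n_j)}k(x-y)\,dy$ dominates the contribution of the $j$th ball to $W$. At depth $t=1-x\cdot n_j$ we have $W_j\le3\kappa_dt^{-s}$, and the section of $B$ at that depth has area at most $d|B|(2t)^{(d-1)/2}$. Therefore

$$\int_{V_j(h)}W_j\le6d\kappa_d|B|\,(2h)^{(d-1)/2}h^{1-s}. \tag{5.1}$$

Finally, for nonnegative functions $\zeta$ and $v$,

$$|\zeta v(x)-\zeta v(y)|\le\min(\zeta(x),\zeta(y))\,|v(x)-v(y)|+v(x)(\zeta(x)-\zeta(y))_++v(y)(\zeta(y)-\zeta(x))_+. \tag{5.2}$$

### 5.1 Power laws in high dimension

Let $w(t)=t^{-d-s}$ and $h_0:=10^{-3}$. All constants in this subsection are absolute. The difficulty is that $W$ is unbounded as the gaps close, so we must localize $P(A)$ to the caps without losing a constant factor.

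*Step 1.* We show that

$$W\le\sum_jW_j\mathbf 1_{V_j(h_0)}+\varepsilon_d\quad\text{on }B, \tag{5.3}$$

where the sum is over neighbors. Fix $x\in B$. Every other ball not accounted for by the sum has its center at distance at least $\sqrt{1+2h_0}\ge1+h_0/2$ from $x$.

As in the method of Blichfeldt (1929), we enlarge these balls, here to radius $1+h_0/4$. No point lies in three enlarged balls, because three points at mutual distance at least $2$ do not fit in a ball of radius less than $2/\sqrt3$. The kernel $k$ is subharmonic away from the origin, so the average of $k(x-\cdot)$ over a ball increases under the enlargement. The total contribution of these balls is thus at most

$$2(1+h_0/4)^{-d}\int_{\{|z|\ge h_0/4\}}k\le\varepsilon_d.$$

This proves (5.3). Since $4\sqrt{2h_0}<1$, (5.1) now gives (1.1) with $\beta=\varepsilon_d$.

*Step 2.* We prove a localization inequality on $B_+$, using an inversion as in the method of moving spheres (Li and Zhu, 1995). Let $h\in\{h_0,3h_0\}$, and set

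$$\rho(x):=|x+\mathrm e_1|,\qquad\rho_0:=\sqrt{1+4h},\qquad U:=\{x\in B_+:\rho(x)<\rho_0\},\qquad\chi:=\min\big(1,(\rho_0/\rho)^{d-s}\big).$$

On $B_+$ we have $1+2x_1\le\rho^2\le1+4x_1$. Hence $V(h)\subseteq U\subseteq V(2h)$, and $\chi\le\mathrm e^{-cd}$ outside $V(3h)$. We claim that every bounded $f\ge0$ supported in $\{\rho^2\le3\}$ satisfies

$$E(f\mathbf 1_U)\le\frac12\iint_{B_+\times B_+}\max(\chi(x),\chi(y))\,k(x-y)\,|f(x)-f(y)|\,dx\,dy. \tag{5.4}$$

By monotone convergence, we may replace $k$ by $\tilde k(z):=k(z)\mathbf 1_{\{|z|>\varepsilon\}}$. All integrals in this step are over $B_+$.

Fix $x\in B_+\setminus U$ with $\rho(x)^2\le3$. Let $y\mapsto y^*$ be the inversion in the sphere through $x$ centered at $-\mathrm e_1$. A ray from $-\mathrm e_1$ that meets $B_+$ does so in an interval $t_1<\rho<t_2$ with $t_1t_2=3$. So if $y\in B_+$ and $\rho(y)<\rho(x)$, then

$$\rho(y)<\rho(x)<\rho(y^*)=\rho(x)^2/\rho(y)<t_2,$$

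and $y^*\in B_+$. The inversion has Jacobian $(\rho(x)/\rho(y))^{2d}$, and

$$|x-y^*|=|x-y|\,\rho(x)/\rho(y)\ge|x-y|.$$

Since $\chi(x)(\rho(x)/\rho(y))^{d-s}\ge\chi(y)$, a change of variables gives

$$\Phi(x):=\chi(x)\int_{\{\rho(y)>\rho(x)\}}\tilde k(x-y)\,dy-\int_{\{\rho(y)<\rho(x)\}}\chi(y)\tilde k(x-y)\,dy\ge0.$$

On the other hand, by Fubini's theorem,

$$\iint_{\{\rho(x)<\rho(y),\ y\notin U\}}\chi(x)(f(x)-f(y))\,\tilde k(x-y)=\int_Uf(x)\int_{B_+\setminus U}\tilde k(x-y)\,dy\,dx+\int_{B_+\setminus U}f\Phi.$$

We drop the last term and bound $f(x)-f(y)$ by its absolute value. Adding the pairs with both points in $U$, where $\chi=1$, yields (5.4).

*Step 3.* We insert a cutoff. Let $\zeta$ be the function of $x_1$ that equals $1$ for $x_1\le4h$, equals $0$ for $x_1\ge5h$, and is linear in between. For $A\subseteq B_+$, we apply (5.4) and (5.2) to $f=\zeta\mathbf 1_A$ and get

$$E(\mathbf 1_{A\cap U})\le\int_A\int_{B_+\setminus A}m(x,y)\,k(x-y)\,dy\,dx+\int_Ae,$$

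where

$$m(x,y):=\max(\chi(x),\chi(y))\min(\zeta(x),\zeta(y)),$$

$$e(x):=\int_{B_+}\max(\chi(x),\chi(y))\,(\zeta(x)-\zeta(y))_+\,k(x-y)\,dy.$$

The integrand of $e$ vanishes unless $x_1<5h$ and $y_1>4h$. If $x_1<3h$, then $y_1-x_1\ge h$, and $e(x)\le\varepsilon_d$ by (3.3). If $3h\le x_1<5h$, then

$$e(x)\le\mathrm e^{-cd}h^{-1}\int_{\{|z|\le2\}}|z|\,k(z)\,dz\le\frac{\varepsilon_d}{1-s}.$$

*Step 4.* We sum over the neighbors. Let $A\subseteq B$ with $|A|\le|B|/2$, and let $K:=B\setminus\bigcup_jV_j(3h_0)$.

The function $m_j$ is supported in $V_j(5h)\times V_j(5h)$, and these caps are disjoint. Hence $\sum_jm_j\le1$. When $h=h_0$ and $d$ is large, we also have $\sum_jm_j\le\frac12$ on $K\times K$. Since $V_j(5h)\setminus V_j(3h)\subseteq K$, Step 3 gives

$$\sum_jP(A\cap U_j)\le P(A)-\tfrac12\mathbf 1_{\{h=h_0\}}I(A\cap K,K\setminus A)+\varepsilon_d|A|+\frac{\varepsilon_d}{1-s}|A\cap K|.$$

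By Proposition 3.4 and (5.3),

$$\sum_jP(A\cap U_j)\ge\int_AW-\varepsilon_d|A|+cd^{-5}\kappa_d\sum_j|A\cap U_j|.$$

For $h=3h_0$, the sets $U_j$ cover $B\setminus K$. Averaging over the two values of $h$, we obtain

$$P(A)-\int_AW\ge\tfrac14I(A\cap K,K\setminus A)+cd^{-5}\kappa_d|A\setminus K|-\varepsilon_d|A|-\frac{\varepsilon_d}{1-s}|A\cap K|. \tag{5.5}$$

The set $K$ is convex and contains the ball of radius $\frac12$ about the origin. For large $d$,

$$|B\setminus K|\le4^dd\,(6h_0)^{(d-1)/2}|B|\le|B|/4,$$

so $|K\setminus A|\ge|A\cap K|/2$. Lemma 6.1 then gives

$$I(A\cap K,K\setminus A)\ge\frac{c\kappa_d}{d(1-s)}|A\cap K|.$$

Once $d$ exceeds an absolute constant, the first two terms on the right of (5.5) absorb the last two. Thus (1.2) holds with $\eta=cd^{-5}\kappa_d$. Since $\beta\le C\mathrm e^{-cd}\kappa_d$, the value $\lambda=d^6/\kappa_d$ satisfies $5/\eta<\lambda\le1/\beta$ for large $d$. This proves part 1. ∎

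### 5.2 Truncated power laws in every dimension

Let $w(t)=t^{-d-s}(1-t/\omega)_+$ and $\Lambda:=\int|z|k(z)\,dz=c\,\omega^{1-s}$. Constants now depend on $d$ and $s$, but not on $\omega$ or on the packing. Put $h:=h_*/4$ and assume that $\omega<h$.

Only neighbors contribute to $W$, and $W_j$ vanishes outside $V_j(\omega)$. By (5.1), condition (1.1) holds with

$$\beta=C\omega^{(d-1)/2}\Lambda=o(\Lambda).$$

It is therefore enough to prove (1.2) with $\eta=c\Lambda$ for all small $\omega$. We can then take $\lambda=6/\eta$.

For $t\in\{h,3h\}$, let $\zeta_j^t\colon B\to[0,1]$ be a $(1/h)$-Lipschitz function equal to $1$ on $V_j(t)$ and to $0$ outside $V_j(t+h)$. Set $\zeta^t:=\sum_j\zeta_j^t$, and let $v\ge0$ be bounded. Distinct caps do not interact, so Proposition 3.4 and the coarea formula give

$$E(\zeta^tv)=\sum_jE(\zeta_j^tv)\ge\int Wv+c\Lambda\int\zeta^tv.$$

Applying (5.2) to $\zeta^t$ and to $1-\zeta^t$, we deduce that

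$$E(v)-\int Wv\ge c\Lambda\int\zeta^tv+E((1-\zeta^t)v)-\int ve^t, \tag{5.6}$$

where

$$e^t(x):=\int_B|\zeta^t(x)-\zeta^t(y)|\,k(x-y)\,dy\le C\Lambda.$$

The function $e^{3h}$ vanishes on the caps $V_j(2h)$, so $e^{3h}\le C\Lambda(1-\zeta^h)$.

Suppose that (1.2) fails for every constant $c>0$. Then there are $\omega_n\to0$, packings, and sets $A_n\subseteq B$ with $0<|A_n|\le|B|/2$ such that $v_n:=\mathbf 1_{A_n}/|A_n|$ satisfies

$$E(v_n)-\int Wv_n\le o(\Lambda). \tag{5.7}$$

In particular $P(A_n)\le\beta|B|+o(\Lambda)=o(\Lambda)$. Part 1 of Lemma 6.2 then shows that $|A_n|\to0$.

By (5.6) with $t=h$, we have $E((1-\zeta^h)v_n)\le C\Lambda$. By part 2 of Lemma 6.2, the sequence $(1-\zeta^h)v_n$ is relatively compact in $L^1$. It tends to zero in measure, and hence in $L^1$.

Since $\zeta^{3h}\ge\zeta^h$, (5.6) with $t=3h$ now gives

$$E(v_n)-\int Wv_n\ge(c-o(1))\Lambda.$$

This contradicts (5.7) and proves part 2. ∎

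## 6 Technical lemmas

We finish with the two Poincaré inequalities used in Section 5.

**Lemma 6.1.** *There is an absolute constant $c>0$ such that the following holds. Let $K\subseteq B$ be convex and contain a ball of radius $\frac12$. For all $s\in(0,1)$ and $A\subseteq K$,*

$$\int_A\int_{K\setminus A}\frac{dy\,dx}{|x-y|^{d+s}}\ge\frac{c\kappa_d}{d(1-s)}\min(|A|,|K\setminus A|).$$

*Proof.* Lovász and Vempala (2006) proved that the hit-and-run walk has conductance at least $c/(dL)$ in any convex body of $\mathbf R^d$ that has diameter $L$ and contains a unit ball. Let $\ell(x,y)$ be the length of the chord of $K$ through $x$ and $y$. After rescaling, their result states that

$$\int_A\int_{K\setminus A}\frac{2\,dy\,dx}{\kappa_d\,\ell(x,y)\,|x-y|^{d-1}}\ge\frac cd\min(|A|,|K\setminus A|).$$

As in Loss and Sloane (2010), we decompose both double integrals over lines, which produces the Jacobian $|x-y|^{d-1}$. It then suffices to show that, for an interval $T=[0,\ell]$ with $\ell\le2$ and $S\subseteq T$,

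$$\int_S\int_{T\setminus S}\frac{dt\,dt'}{|t-t'|^{1+s}}\ge\frac{|S|\,|T\setminus S|}{8(1-s)\ell}. \tag{6.1}$$

Let $m(t):=\int_0^{\ell-t}|\mathbf 1_S(a+t)-\mathbf 1_S(a)|\,da$ and $M(t):=\int_0^tm$, so that $M(\ell)=|S||T\setminus S|$. The triangle inequality gives $m(nt)\le nm(t)$ for integers $n\le\ell/t$. Thus $M(\ell/n)\ge n^{-2}M(\ell)$, and so $M(t)\ge(t/2\ell)^2M(\ell)$ for $t\le\ell$. The left side of (6.1) equals

$$\int_0^\ell m(t)\,t^{-1-s}\,dt\ge\int_0^\ell M(t)\,t^{-2-s}\,dt\ge\frac{M(\ell)}{4(1-s)\ell^{1+s}}.$$

Since $\ell^s\le2$, this proves (6.1). ∎

The next lemma is a special case of Theorems 1.1 and 1.2 of Ponce (2004), which build on Bourgain et al. (2001).

**Lemma 6.2.** *Let $d\ge2$. Let $k_n\ge0$ be radial kernels supported in $\{|z|\le\omega_n\}$, where $\omega_n\to0$ and $\Lambda_n:=\int|z|k_n(z)\,dz\in(0,\infty)$. Write $E_n$ for the energy on $B$ with kernel $k_n$.*

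1. *There is a $C<\infty$ such that, for all large $n$, every $f\in L^1(B)$ of mean zero satisfies $\|f\|_{L^1}\le CE_n(f)/\Lambda_n$.*
2. *Every bounded sequence $(f_n)$ in $L^1(B)$ with $E_n(f_n)=O(\Lambda_n)$ is relatively compact in $L^1(B)$.*
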